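# How Many Particles Do Discrete Particle Markov Chain Monte Carlo Methods Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley, Andrieu and Doucet (2010) built particle Markov chain Monte Carlo methods for switching state-space models on the optimal resampling rule of Fearnhead and Clifford. We study how the number $N$ of particles must grow with the record length $T$, for Markov regimes and data drawn from the model.

For every $\beta<1$, their well-log model has an open set of parameters on which $N\le T^\beta$ particles underestimate the likelihood by a stretched exponential factor, with high probability. This holds for every sequential scheme with the Fearnhead–Clifford survival probabilities. It also holds, on suitable parameter sets, for any fixed look-ahead. The limiting exponent $1$ is sharp.

The obstruction is due to these survival probabilities. A different unbiased pruning rule estimates the likelihood of the same model to polynomially small mean relative error with $O(\log^5T)$ particles. For stable or fully observed models with non-degenerate state noise in dimension $d$, it needs $O(\log^dT)$ particles. In each dimension we construct such a model, with some forbidden regime transitions, on which every unbiased pruning rule without look-ahead needs this many.

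## 1 Introduction

In a switching state-space model (SSSM), a hidden finite Markov chain selects the coefficients of a linear Gaussian system. The likelihood of $T$ observations is a sum over exponentially many regime paths, each handled by a Kalman filter. The discrete particle filter (DPF) of Fearnhead (1998) and Fearnhead and Clifford (2003) extends each retained path in every possible way and then prunes back to $N$ paths. Its survival probabilities minimise the sum of the variances of the weights among unbiased pruning rules.

Whiteley, Andrieu and Doucet (2010), hereafter WAD, placed the DPF inside the particle Markov chain Monte Carlo methods of Andrieu et al. (2010). They obtained a particle marginal Metropolis–Hastings (PMMH) sampler and a particle Gibbs sampler with backward sampling. They observed that the PMMH acceptance rate falls as $T$ grows, and suggested look-ahead weights as an extension. Their theory does not say how large $N$ must be.

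For standard particle filters under mixing assumptions, the likelihood estimate is controlled by taking $N$ proportional to $T$ (Cérou et al., 2011; Bérard et al., 2014). Quasi-Monte Carlo and correlated estimates can reduce this requirement (Gerber and Chopin, 2015; Deligiannidis et al., 2018). One might expect the DPF to do much better, because resampling is its only source of noise and ordering the particles can reduce that noise (Gerber et al., 2019).

Logarithmic particle numbers are known for a different task, the approximation of filtering marginals to fixed accuracy (Del Moral and Gerber, 2026). On the negative side, Golowich et al. (2026) prove a bound of order $\log T/\log\log T$ for particle methods without look-ahead, in a setting motivated by language models. We know of no earlier polynomial lower bound for the Fearnhead–Clifford rule, and of no sharp bound for general pruning in SSSM.

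We prove three results, all for data drawn from the model.

1. The Fearnhead–Clifford probabilities can force $N$ to be almost linear in $T$. This happens in two well-log models from the literature, however the survival events at each step are coupled, and also with look-ahead (Theorem 1).
2. An unbiased rule that preserves Fourier coefficients of the filter needs only polylogarithmically many particles in these models. It needs $O(\log^dT)$ in the class of regular models defined below (Theorem 2 and Corollary 1).
3. Without look-ahead, the order $\log^dT$ is optimal over that class (Theorem 3).

The tools for the last two results have precedents. Reducing a measure while preserving finitely many integrals is the recombination of Litterer and Lyons (2012), which Lee and Lyons (2016) applied to filtering. The unbiased random version is the flight phase of the cube method of Deville and Tillé (2004). Ma et al. (2024) determine how many components are needed to approximate one Gaussian location mixture, and we adapt their moment-matrix argument to scale mixtures. Finke et al. (2026) give a general treatment of the validity of conditional resampling.

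Section 2 introduces the models and Section 3 the algorithms. Section 4 states the bounds, Section 5 applies them and Section 6 discusses their scope. The appendices contain the proofs.

## 2 Switching state-space models

### 2.1 Model

Let $\{X_n\}$ be a Markov chain on a finite set $\mathcal X$ with transition probabilities $f$. Let $Z_0$ be Gaussian in $\mathbb R^d$ and
$$
Z_n=A(X_n)Z_{n-1}+B(X_n)V_n,\qquad Y_n=C(X_n)Z_n+D(X_n)V_n'.
$$
The $V_n,V'_n$ are standard Gaussian vectors. They, $Z_0$ and the chain are mutually independent. We assume that $CBB^{\mathsf T}C^{\mathsf T}+DD^{\mathsf T}$ is positive definite in every regime.

We write $p$ for densities under the model and $Y=Y_{1:T}$. The static parameter $\theta$, which includes $f$, is usually suppressed. Given $(x_{1:n},y_{1:n})$, the state $Z_n$ is Gaussian with Kalman mean $m_n(x_{1:n})$ and covariance $\Sigma_n(x_{1:n})$.

We call the model **regular** if every $B(x)$ has rank $d$ and, in addition, either $\|A(x)\|<1$ for every $x$ or every $C(x)$ has rank $d$.

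In the next two examples, all scale parameters and transition probabilities are positive.

### 2.2 Example: a piecewise linear signal

This is the well-log model of WAD, Section 5.2. Here $\mathcal X=\{0,1,2\}$, $Z_n=(\mu_n,\dot\mu_n)$ and $Y_n=\mu_n+\sigma_YV'_n$.

In regimes $0$ and $1$ the level is $\mu_n=\mu_{n-1}+\Delta\dot\mu_{n-1}$, where $\Delta>0$ is fixed. In regime $2$ it is drawn afresh from $\mathcal N(0,\sigma_0^2)$. The slope $\dot\mu_n$ is unchanged in regime $0$ and is drawn afresh from $\mathcal N(0,\sigma_1^2)$ otherwise. We put $s=\Delta\sigma_1$.

### 2.3 Example: a piecewise constant signal with outliers

This is a centred version of the well-log model of Fearnhead and Clifford (2003). Here $X_n=(S_n,O_n)\in\{0,1\}^2$ and
$$
Z_n=(1-S_n)Z_{n-1}+S_n\sigma_0V_n,\qquad Y_n=(1-O_n)(Z_n+\sigma_YV_n')+O_n\sigma_OV'_n .
$$

## 3 Pruning filters

### 3.1 A general class

A **pruning filter** with $N$ particles and lag $L\ge0$ computes weights $w_n$ on $\mathcal X^n$, starting from $w_1(x_1)=p(x_1,y_1)$. At each time $n<T$ it chooses multipliers $\xi_n\ge0$ such that $\widetilde w_n=\xi_nw_n$ is non-zero on at most $N$ paths, the *survivors*. It then sets
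$$
w_{n+1}(x_{1:n+1})=\widetilde w_n(x_{1:n})\,f(x_{n+1}|x_n)\,p(y_{n+1}|y_{1:n},x_{1:n+1}).
$$
The multipliers are measurable functions of $(y_{1:n+L},U_{1:n})$, where the $U_n$ are independent random seeds, independent of the model. Indices beyond $T$ are dropped. We put $\xi_n=1$ wherever $w_n=0$. Thus
$$
w_n(x_{1:n})=p(x_{1:n},y_{1:n})\prod_{k<n}\xi_k(x_{1:k}).\tag{1}
$$
The likelihood estimate is $\widehat p(y_{1:T})=\sum_xw_T(x)$. The filter is **unbiased** if $\mathbb E[\xi_n(x)\mid Y,U_{1:n-1}]=1$ for all $n$ and $x$.

### 3.2 Threshold filters

Define the look-ahead weights
$$
v_n(x)=w_n(x)\,p(y_{n+1:n+L}|x,y_{1:n}),\qquad W_n(x)=\frac{v_n(x)}{\sum_{x'}v_n(x')} .
$$
If at most $N$ paths have positive weight, a **threshold filter** leaves them unchanged, and we set $\tau_n=0$. Otherwise $\tau_n$ solves
$$
\sum_x 1\wedge\frac{W_n(x)}{\tau_n}=N.\tag{2}
$$
Exactly $N$ paths then survive. Given $(Y,U_{1:n-1})$, path $x$ survives with probability $1\wedge(W_n(x)/\tau_n)$. If it does, its multiplier is the reciprocal of that probability.

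The joint law of the survival events is unrestricted. It may depend on $y_{1:n+L}$, the Kalman statistics and the whole history of the filter.

The DPF is a threshold filter with $L=0$, and $1/\tau_n$ is the constant $C_n$ of WAD. These marginal probabilities are the property of the resampling scheme on which their extended target is built. The case $L>0$ is the extension suggested in their Section 6. See Lin et al. (2013) for look-ahead methods in general.

### 3.3 Accuracy and acceptance rates

Throughout, $\mathbb P$ and $\mathbb E$ refer to both the model and the seeds. Set
$$
R_T=\frac{\widehat p(Y)}{p(Y)},\qquad \mathcal E_T=\mathbb E|R_T-1|,\qquad \mathcal H_T=\mathbb E\sqrt{R_T}.
$$
A small $\mathcal E_T$ means that the estimate is accurate. A small $\mathcal H_T$ means that it is usually far too low.

To connect these quantities to PMMH, draw $\theta$ from a prior density $p(\theta)$ and the data from the model at $\theta$. Fix any proposal density $q(\theta'|\theta)$, which may depend on the data. Let $\alpha_T$ be the stationary acceptance probability of PMMH, averaged over the data. Let $\alpha_T^\star$ be the same quantity for the sampler that uses the exact likelihood.

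**Proposition 1.** *For any unbiased pruning filter,*
$$
\alpha_T\le\int\mathcal H_T(\theta)p(\theta)\,d\theta,\qquad |\alpha_T-\alpha_T^\star|\le2\int\mathcal E_T(\theta)p(\theta)\,d\theta .
$$

## 4 Bounds on the number of particles

### 4.1 A lower bound for threshold filters

**Theorem 1.** *Consider either of the following settings.*

*(a) The piecewise linear model, with a fixed lag $L\geq 0$ and*
$$
\gamma=\frac{s^2}{s^2+2\sigma_Y^2}-\frac{s^2}{\sigma_0^2+\sigma_Y^2}\sum_{i=1}^{L+1}i^2 .
$$

*(b) The outlier model, with a lag $L=o(\log T)$ and*
$$
\gamma=\frac{\sigma_0^2}{\sigma_0^2+\sigma_Y^2}-\frac{\sigma_0^2}{\sigma_O^2}.
$$

*Suppose $0\le\beta<\gamma$ and $0<c<1-\beta/\gamma$. For all sufficiently large $T$, every threshold filter with lag $L$ and $N\le T^\beta$ satisfies*
$$
\mathcal H_T\le\exp(-T^c).
$$
*The required size of $T$ is uniform over compact sets of parameters satisfying these conditions.*

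By Markov's inequality, $R_T\le e^{-T^c}$ with probability at least $1-e^{-T^c/2}$. The exponent $\gamma$ approaches $1$ when $\sigma_Y\ll s\ll\sigma_0$ in (a), and when $\sigma_Y\ll\sigma_0\ll\sigma_O$ in (b).

The mechanism is simplest in (b). A long record contains some unusually large levels. The first observation of such a level looks like an outlier, so the correct explanation has very small weight and is discarded. Later observations support it, but by then it is gone. The main step in the proof is to show that $\tau_n$ is often nearly as large as $1/N$, whatever coupling is used.

### 4.2 Fourier pruning

We now allow other survival probabilities. Given $Z_n=z$ and $X_{n+1:T}=x_{n+1:T}$, the vector $Y_{n+1:T}$ has law $\mathcal N(Hz,\Omega)$, with $\Omega$ positive definite. Put
$$
\Xi_n(x_{n+1:T})=H^{\mathsf T}\Omega^{-1}H .
$$
This is the matrix propagated in the backward sampler of WAD. Fix $\varepsilon\in(0,1)$ and $\rho,\kappa>0$, and assume the following for every $n<T$.

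**(A1)** There is a function $c_n$ such that $\mathbb P\big(\|Z_n-c_n(X_n,Y_{1:n})\|_\infty>\rho\big)\le\varepsilon$.

**(A2)** For every $x\in\mathcal X$, $\ \mathbb P\big(\|\Xi_n(X_{n+1:T})\|>\kappa\mid X_n=x\big)\le\varepsilon$.

Neither assumption requires the filter to forget its past, and the algorithm does not use $c_n$. Define
$$
u=\sqrt{2\log(4d/\varepsilon)},\qquad\lambda=\rho\sqrt\kappa+u,\qquad K=\Big\lceil\lambda\sqrt{\log\{(1+2\lambda)^d/\varepsilon\}}\Big\rceil,
$$
and $\omega_k=\pi\sqrt\kappa\,k/\lambda$ for $k\in\mathbb Z^d$. To each path $x\in\mathcal X^n$ attach the vector
$$
\Phi_n(x)=\Big(\mathbb I[x_n=\mathsf a]\exp\big\{\mathrm i\,\omega_k^{\mathsf T}m_n(x)-\tfrac12\omega_k^{\mathsf T}\Sigma_n(x)\omega_k\big\}\Big)_{\mathsf a\in\mathcal X,\ \|k\|_\infty\le K}.
$$
The entries for $k$ and $-k$ are conjugate. These vectors therefore lie in a real vector space of dimension
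$$
N_0=|\mathcal X|(2K+1)^d .
$$

---

**Fourier pruning at time $n$**

Start from $w=w_n$. While $w$ has more than $N_0$ non-zero entries:

- Find a real vector $\delta\ne0$, supported on those entries, with $\sum_x\delta(x)\Phi_n(x)=0$.
- Find the largest $t_+$ and $t_-$ for which $w^+=w+t_+\delta$ and $w^-=w-t_-\delta$ are non-negative.
- Replace $w$ by $w^\pm$ with probability $t_\mp/(t_++t_-)$.

Return $\widetilde w_n=w$.

---

The entries with $k=0$ force $\sum_x\delta(x)=0$, so $t_+$ and $t_-$ are positive and finite. Each move has mean zero, preserves $\sum_xw(x)\Phi_n(x)$ and removes at least one path.

One Gaussian elimination gives a basis of the admissible $\delta$, and one pivot updates it after each removal. For a fixed model the filter therefore takes $O(TN_0^3)$ arithmetic operations.

For particle Gibbs, the *conditional* filter given a path $x^*$ multiplies the probability of moving to $w^\pm$ by $w^\pm(x^*_{1:n})/w(x^*_{1:n})$. It is followed by the backward sampler of WAD. For $n=T,\dots,1$, that sampler draws $x_{1:n}$ with probability proportional to
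$$
w_n(x_{1:n})\,p(x'_{n+1:T},y_{n+1:T}\mid x_{1:n},y_{1:n})\tag{3}
$$
and keeps $x'_n=x_n$. Let $\mathsf K_y(x^*,\cdot)$ be the law of the output $x'_{1:T}$.

**Theorem 2.** *Under (A1) and (A2), Fourier pruning defines an unbiased filter with lag $0$ and $N_0$ particles. Moreover:*

1. $\mathcal E_T\le10T\varepsilon$.
2. *For every $y$, the kernel $\mathsf K_y$ leaves $p(x_{1:T}|y)$ invariant, and*
$$
\mathbb E\,\big\|\mathsf K_Y(X_{1:T},\cdot)-p(\cdot\,|Y)\big\|_{TV}\le10T\varepsilon .
$$

When $T\varepsilon$ is small, a single particle Gibbs update at stationarity thus gives an almost independent draw of the entire path. The same construction limits how far Theorem 1 could be strengthened.

**Proposition 2.** *Under (A1) and (A2), for every $N$ there is a threshold filter with lag $0$ and $N$ particles for which $\mathcal E_T\le T(10\varepsilon+N_0/N)$.*

### 4.3 A lower bound for all pruning filters

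The last theorem requires only that the total weight is preserved on average:
$$
\mathbb E\Big[\sum_x\widetilde w_n(x)\,\Big|\,Y,U_{1:n-1}\Big]=\sum_xw_n(x).\tag{4}
$$
This covers every unbiased filter. It also covers deterministic selection with arbitrary non-negative reweighting, followed by restoration of the total weight.

**Theorem 3.** *For each $d\ge1$ there is a regular model with state dimension $d$ and $2^{d+2}$ regimes that has the following property. For any sequence of lag-$0$ pruning filters satisfying (4) and*
$$
N\le2^{-d-2}\Big(\frac{\log T}{136\,d}\Big)^d,
$$
*we have $\mathcal H_T\to0$ as $T\to\infty$.*

The model does not depend on $T$. Some of its transition probabilities are zero.

## 5 Applications

**Corollary 1.** *Fix a model from the list below and a constant $\nu>0$. Fourier pruning makes both errors in Theorem 2 at most $T^{-\nu}$ with*

- *$N_0=O(\log^dT)$ for a regular model;*
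- *$N_0=O(\log^5T)$ for the piecewise linear model;*
- *$N_0=O(\log^{3/2}T)$ for the outlier model.*

With Theorem 3, this shows that the worst-case number of particles for regular models, without look-ahead, has exact order $\log^dT$.

For the well-log model of WAD, the results give the following comparison.

**Corollary 2.** *Fix $\beta\in[0,1)$ and $L\ge0$. The piecewise linear model has a compact parameter set with non-empty interior, and there is a $c>0$, such that the following hold. The prior is any density on that set, the proposal is arbitrary and $T$ is sufficiently large.*

1. *Every threshold filter with lag $L$ and $N\le T^\beta$ has $\alpha_T\le\exp(-T^c)$.*
2. *Some threshold filter with lag $0$ and $N=\lceil T\log^6T\rceil$ has $|\alpha_T-\alpha_T^\star|=O(1/\log T)$.*
3. *Fourier pruning with $O(\log^5T)$ particles has $|\alpha_T-\alpha_T^\star|\le1/T$.*

A PMMH iteration costs at least order $NT$. On these parameter sets, threshold filters therefore need order $T^{1+\beta}$ operations or more per iteration to keep even a polynomially small acceptance rate. Fourier pruning attains the ideal rate, up to $1/T$, at cost $T$ times a power of $\log T$.

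## 6 Discussion and extensions

Reordering the particles, improving the stratification or adding a fixed look-ahead cannot bring the worst-case particle exponent of the DPF below $1$. Changing the survival probabilities brings the particle number down to a power of $\log T$.

The lower bounds concern the likelihood estimate and the PMMH sampler that regenerates it at each proposal. They do not apply to correlated estimates or to the mixing of particle Gibbs. In particular they do not conflict with the well-log experiment of WAD, which used particle Gibbs.

All results assume that the model generates the data and that the transition matrix is not integrated out. The upper bounds assume exact arithmetic and have constants that grow rapidly with $d$. We make no claim about performance at moderate $T$.

Two questions remain open here. One is the best exponent for threshold filters at a given parameter value, which we only place between $\gamma$ and $1$ when $L=0$. The other is whether a fixed look-ahead can lower the order in Theorem 3.

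## Appendix A. Proof of Proposition 1

Fix $y$. Put $a=p(\theta|y)q(\theta'|\theta)$ and $a'=p(\theta'|y)q(\theta|\theta')$. Let $R$ and $R'$ be the relative estimates from independent runs at $\theta$ and $\theta'$. At stationarity the current run is weighted by $R$, so the acceptance probability is
$$
\iint\mathbb E\big[\min(aR,a'R')\,\big|\,y\big]\,d\theta\,d\theta' .
$$
Let $h(\theta)=\mathbb E[\sqrt R\,|\,y]\le1$. The integrand is at most
$$
\sqrt{aa'}\,h(\theta)h(\theta')\le\tfrac12\{a\,h(\theta)+a'h(\theta')\}.
$$
Also $|\min(aR,a'R')-\min(a,a')|\le a|R-1|+a'|R'-1|$. Integrating both bounds and averaging over $y$ gives the two claims. ∎

## Appendix B. Proof of Theorem 1

We compare the law of the filter with the extended target of WAD, and find events that are much more frequent under the latter. All $o(1)$ terms are uniform in the time index, the filter and the parameter within a compact set.

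### B.1 Preliminaries

Let $f_0>0$ be the smallest transition probability. Both models have the following two properties.

**(F1)** There are regimes $\mathsf a\neq\mathsf a'$ and a *reset* regime $\mathsf o$, in which the state is drawn afresh. If $(x_i,x_{i+1})=(\mathsf a,\mathsf o)$, changing $x_i$ to $\mathsf a'$ does not alter $p(y_{1:T}|x_{1:T})$.

In (a), take $(\mathsf a,\mathsf a',\mathsf o)=(0,1,2)$. In (b), take $\mathsf a=(0,1)$, $\mathsf a'=(1,1)$ and $\mathsf o=(1,0)$. In each case the altered state coordinate is overwritten before it affects an observation.

**(F2)** There is a regime in which the observation has a fixed density $\varphi$, whatever the past. Hence $p(y_k|x_{1:n},y_{1:k-1})\ge f_0\varphi(y_k)$ for $k>n$.

Here $\varphi$ is the $\mathcal N(0,\sigma_0^2+\sigma_Y^2)$ density in (a) and the $\mathcal N(0,\sigma_O^2)$ density in (b). Put $\psi=f_0\varphi/|\mathcal X|$.

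Define
$$
\mathcal F_n=\sigma(Y_{1:n+L},U_{1:n-1}),\qquad\mathcal G_n=\sigma(X_{1:n},Z_{0:n},Y_{1:n}),\qquad\Lambda_n=\prod_{k\le n}\xi_k(X_{1:k}).
$$
By unbiasedness, $\Lambda_n$ is a mean-one martingale for the filtration $\mathcal G_T\vee\sigma(U_{1:n})$. Let $\mathbb Q_n$ have density $\Lambda_n$ with respect to $\mathbb P$, and let $\mathbb Q=\mathbb Q_{T-1}$.

The measures $\mathbb Q$ and $\mathbb Q_{n-1}$ agree on $\mathcal G_T\vee\sigma(U_{1:n-1})$, and $\Lambda_{n-1}$ is measurable with respect to $\mathcal F_n\vee\sigma(X_{1:n-1})$. Together with (1), this gives three facts.

- **(Q1)** On $\sigma(Y,U)$ we have $d\mathbb Q/d\mathbb P=R_T$. Under $\mathbb Q$ the true path always survives.
- **(Q2)** $\mathbb Q(X_{1:n}=x\mid\mathcal F_n)=W_n(x)$.
- **(Q3)** Under $\mathbb Q$ or $\mathbb Q_{n-1}$, given $\mathcal F_n\vee\mathcal G_{n+L}$, the model variables after time $n+L$ follow the model dynamics.

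Let $\ell=\lceil\log^2T\rceil$ and $\tau_*=1/(4|\mathcal X|N\ell)$. Call a time $n$ **ready** if $\tau_n>\tau_*$. This event belongs to $\mathcal F_n$.

### B.2 The threshold is often large

**Lemma 1.** *For large $T$ and $n+\ell+L\le T$,*
$$
\mathbb Q\big(\text{some time in }[n,n+\ell)\text{ is ready}\mid\mathcal F_n\big)\ge\tfrac12 .
$$

*Proof.* At most $|\mathcal X|N$ paths have positive weight. By (Q2),
$$
\mathbb Q\big(W_i(X_{1:i})\le\tau_*\mid\mathcal F_i\big)\le\frac1{4\ell}.
$$
So, with conditional probability at least $3/4$, $W_i(X_{1:i})>\tau_*$ throughout $[n,n+\ell)$. If in addition no time is ready, the true path stays above the threshold, and the event
$$
E=\{\xi_i(X_{1:i})=1\text{ and }X_{1:i}\text{ survives, for all }n\le i<n+\ell\}
$$
occurs. It suffices to prove that $\mathbb Q(E|\mathcal F_n)\le1/4$.

On $E$ we have $\Lambda_{n+\ell-1}=\Lambda_{n-1}$. Hence $\mathbb Q(E|\mathcal F_n)=\mathbb Q_{n-1}(E|\mathcal F_n)$.

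Let $J(x)$ count the odd $i$ with $n+L<i<n+\ell-1$ and $(x_i,x_{i+1})=(\mathsf a,\mathsf o)$. By (Q3), $J(X)$ conditionally dominates a binomial variable with $\lfloor\ell/5\rfloor$ trials and success probability $f_0^2$. Therefore $J(X)\ge J_0:=f_0^2\ell/10$, except with conditional probability $o(1)$.

Under $\mathbb Q_{n-1}$, given $(X_{1:n-1},Y,U)$, the block $X_{n:n+\ell-1}$ has law $p(\cdot\,|X_{1:n-1},Y)$. Changing $\mathsf a$ to $\mathsf a'$ at any $k$ of the counted sites leaves the likelihood unchanged, by (F1). It multiplies the prior probability by at least $f_0^{2k}$. Summing over all subsets of sites shows that each block with $J\ge J_0$ has conditional probability at most $(1+f_0^2)^{-J_0}$.

There are at most $N$ survivors at time $n+\ell-1$, and they are determined by $(Y,U)$. Since $N\le T$,
$$
\mathbb Q_{n-1}(E|\mathcal F_n)\le o(1)+N(1+f_0^2)^{-J_0}=o(1).\qquad∎
$$

### B.3 Unlikely explanations are discarded

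**Lemma 2.** *Let $j=n+L$, $h\in\mathcal X^r$ and $j+r+L<T$. On $\{\tau_n>0\}$, the $\mathbb P$-probability, given $(Y,U_{1:n-1})$, that some path with $x_{j+1:j+r}=h$ survives at time $j+r$ is at most $\Upsilon_j/\tau_n$, where*
$$
\Upsilon_j=\frac{\max_{x_{1:j}}p(X_{j+1:j+r}=h,\ y_{j+1:j+r+L}\mid x_{1:j},y_{1:j})}{\prod_{i=j+1}^{j+r+L}\psi(y_i)} .
$$

*Proof.* Let $\bar\tau_i=\tau_i\sum_xv_i(x)$ be the unnormalised threshold. If $\tau_i>0$, each of the $N$ survivors $x$ has $\xi_i(x)v_i(x)\ge\bar\tau_i$. By (F2),
$$
\sum_{x'\in\mathcal X}v_{i+1}(x,x')=\xi_i(x)v_i(x)\,p(y_{i+L+1}|x,y_{1:i+L})\ge\bar\tau_if_0\varphi(y_{i+L+1}).
$$
So at least $N$ children have weight at least $\bar\tau_i\psi(y_{i+L+1})$, and all $|\mathcal X|N>N$ children have positive weight. Equation (2) forces $\bar\tau_{i+1}\ge\bar\tau_i\psi(y_{i+L+1})$. Iterating gives, for every realisation of the seeds,
$$
\bar\tau_{j+r}\ge\bar\tau_n\prod_{i=j+1}^{j+r+L}\psi(y_i).\tag{5}
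$$

A path $x$ survives at time $j+r$ with conditional probability at most $v_{j+r}(x)/\bar\tau_{j+r}$. By (1) and unbiasedness,
$$
\mathbb E[v_{j+r}(x)\mid Y,U_{1:n-1}]=v_n(x_{1:n})\,p(x_{n+1:j+r},y_{j+1:j+r+L}\mid x_{1:n},y_{1:j}).
$$
The sum of these expectations over the paths ending in $h$ is at most $\sum v_n$ times the numerator of $\Upsilon_j$. Divide by (5). ∎

### B.4 A rare pattern in the data

**Lemma 3.** *Fix $a\in(0,1)$. For large $T$ there are a word $h\in\mathcal X^r$, an integer $b\geq r+L$ with $b=o(\log T)$, and a set $\mathcal D\subset\mathbb R^b$ such that, for $\ell\le j\le T-b$:*

1. $\mathbb P(X_{j+1:j+r}=h,\ Y_{j+1:j+b}\in\mathcal D\mid\mathcal G_j)\ge T^{-a-o(1)}$;
2. $\mathbb P(Y_{j+1:j+b}\in\mathcal D\mid\mathcal G_{j-\ell})\le T^{-a+o(1)}$;
3. *$\Upsilon_j\le T^{-a\gamma+o(1)}$ whenever $y_{j+1:j+b}\in\mathcal D$.*

*Proof.* For claim 2, the probability of no reset in $(j-\ell,j]$ is at most $(1-f_0)^\ell$, which is smaller than any power of $T$. We may therefore condition on a regime sequence containing such a reset. Then $Y_{j+1:j+b}$ is centred Gaussian and independent of $\mathcal G_{j-\ell}$.

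For claim 3, note that all one-step predictive densities are bounded by a constant, because the observation noise has positive variance.

*The piecewise linear model.* Take $h=(2,0)$, $t=s\sqrt{2a\log T}$, $b=\lceil\sqrt{\log T}\rceil$ and
$$
\mathcal D=\{y:\ |y_i-(i-1)t|\le i+1\ \text{ for }1\le i\le b\}.
$$

For claim 1, require the $b$ regimes to be $2,0,\dots,0$. Require also that $|\mu_{j+1}|\le1$, that $\Delta\dot\mu_{j+1}\in[t,t+1]$, and that all $b$ observation errors lie in $[-1,1]$. The observations then lie in $\mathcal D$. The conditional probability is at least $e^{-O(b)}e^{-(t+1)^2/(2s^2)}=T^{-a-o(1)}$.

For claim 2, first suppose that there is no reset at times $j+2,\dots,j+b$. Then $Y_{j+b}-Y_{j+1}$ has variance at most $(b-1)^2s^2+2\sigma_Y^2$. If there is such a reset, $Y_{j+b}$ has variance at most $(b-1)^2s^2+\sigma_0^2+\sigma_Y^2$. On $\mathcal D$ both variables are at least $(b-1)t-b-3$. In either case the Gaussian tail bound gives $\exp\{-(1-o(1))t^2/(2s^2)\}=T^{-a+o(1)}$.

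For claim 3, given $h$ the pair $(Y_{j+1},Y_{j+2})$ is centred Gaussian and independent of the past. Its difference has variance $s^2+2\sigma_Y^2$. Its density is therefore at most a constant times $\exp\{-(y_{j+2}-y_{j+1})^2/(2s^2+4\sigma_Y^2)\}$. On $\mathcal D$ it follows that
$$
\log\Upsilon_j\le-\frac{t^2}{2(s^2+2\sigma_Y^2)}+\frac{t^2\sum_{i=1}^{L+1}i^2}{2(\sigma_0^2+\sigma_Y^2)}+O(t)=-(a\gamma+o(1))\log T .
$$

*The outlier model.* Let $h$ be the single regime $(1,0)$. Take $t=\sigma_0\sqrt{2a\log T}$, $k=\lceil\sqrt{\log T}\rceil$, $b=1+L+k$ and
$$
\mathcal D=[t,\infty)\times[-1,1]^L\times[t,\infty)^k .
$$

For claim 1, require regime $(1,0)$ with new level at least $t$. Follow it by $L$ steps in regime $(0,1)$ with observations in $[-1,1]$, and then by $k$ steps in regime $(0,0)$. Require the $k+1$ non-outlying observations to have non-negative errors. The conditional probability is at least $e^{-O(b)}\,\mathbb P(\sigma_0V_1\ge t)=T^{-a-o(1)}$.

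For claim 2, the average of the last $k$ observations has variance at most $\sigma_0^2+\max(\sigma_Y^2,\sigma_O^2)/k$. On $\mathcal D$ it is at least $t$, and the Gaussian tail bound applies.

For claim 3, given $h$ the observation $Y_{j+1}$ is $\mathcal N(0,\sigma_0^2+\sigma_Y^2)$. The function $\psi$ is bounded below on $[-1,1]$. Since $\gamma>0$ and $L=o(\log T)$,
$$
\Upsilon_j\le e^{O(L+1)}\exp\{-\gamma y_{j+1}^2/(2\sigma_0^2)\}\le T^{-a\gamma+o(1)}.\qquad∎
$$

### B.5 Conclusion

Choose $a$ with $\beta/\gamma<a<1-c$, and take $T$ so large that $L+b\le\ell$. Let $n_k=1+3\ell k$ and $M=\lfloor T/(3\ell)\rfloor-1$.

For $0\le k<M$, let $E_k$ be the event that some ready time $n\in[n_k+\ell,n_k+2\ell)$ satisfies both of the following, with $j=n+L$:

- $Y_{j+1:j+b}\in\mathcal D$;
- a path ending in $h$ survives at time $j+r$.

Then $E_k\in\mathcal F_{n_{k+1}}$.

Under $\mathbb Q$, Lemma 1 provides a ready time in this interval with conditional probability at least $1/2$. Apply (Q3) and Lemma 3(1) at the first such time. Since the true path survives,
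$$
\mathbb Q(E_k|\mathcal F_{n_k})\ge\pi_T
$$
for a deterministic $\pi_T=T^{-a-o(1)}$.

Under $\mathbb P$, take a union bound over $n$ and apply Lemma 2 and Lemma 3(2)–(3). Since $N\le T^\beta$ and $\beta<a\gamma$, for large $T$
$$
\mathbb P(E_k|\mathcal F_{n_k})\le\ell\cdot T^{-a+o(1)}\cdot4|\mathcal X|N\ell\cdot T^{-a\gamma+o(1)}\le\pi_T/10 .
$$

Let $S=\sum_k\mathbb I[E_k]$. Successive conditioning gives
$$
\mathbb E\,e^S\le e^{(e-1)M\pi_T/10},\qquad\mathbb E_{\mathbb Q}\,e^{-S}\le e^{-(1-1/e)M\pi_T}.
$$
The variable $S$ is a function of $(Y,U)$. By (Q1) and the Cauchy–Schwarz inequality,
$$
\mathcal H_T\le\big(\mathbb E\,e^S\big)^{1/2}\big(\mathbb E_{\mathbb Q}\,e^{-S}\big)^{1/2}\le e^{-M\pi_T/5}.
$$
Finally, $M\pi_T=T^{1-a-o(1)}$ and $1-a>c$. ∎

## Appendix C. Proofs of the upper bounds

Write $\mathbb E_U$ for expectation over the seeds with the data fixed. For a weight vector $w$ on $\mathcal X^n$, put
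$$
w\Gamma_n(x_{n+1:T},y_{n+1:T})=\sum_{x_{1:n}}w(x_{1:n})\,p(x_{n+1:T},y_{n+1:T}|x_{1:n},y_{1:n}).
$$
The norm $\|\cdot\|_1$ sums over $x_{n+1:T}$ and integrates over $y_{n+1:T}$. Let $\mathsf B$ be the law of the output of the backward sampler (3), given the data and $w_1,\dots,w_T$.

### C.1 Accumulation of errors

**Lemma 4.** *For an unbiased filter with lag $0$, $\ \mathbb E_U[R_T\mathsf B(x)]=p(x|y)$, and*
$$
\mathbb E\sum_x\big|R_T\mathsf B(x)-p(x|Y)\big|\le\sum_{n<T}\int\mathbb E_U\big\|(\widetilde w_n-w_n)\Gamma_n\big\|_1\,dy_{1:n}.\tag{6}
$$

*Proof.* Let $\mathsf B_n(x_{1:n}|x_{n+1:T})$ be the law produced by steps $n,\dots,1$ of the backward sampler. If all weights in a step vanish, use a fixed arbitrary law for that step. Define
$$
J_n(x_{1:T})=w_n\Gamma_n(x_{n+1:T},y_{n+1:T})\,\mathsf B_n(x_{1:n}|x_{n+1:T}).
$$
Then $J_1(x)=p(x,y)$ and $J_T(x)=\widehat p(y)\mathsf B(x)$.

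Step $n+1$ selects the regime $x_{n+1}$ with probability
$$
\frac{\widetilde w_n\Gamma_n(x_{n+1:T},y_{n+1:T})}{w_{n+1}\Gamma_{n+1}(x_{n+2:T},y_{n+2:T})}.
$$
The numerator vanishes whenever the denominator does. In all cases, therefore,
$$
J_{n+1}-J_n=\big((\widetilde w_n-w_n)\Gamma_n\big)\,\mathsf B_n .
$$
The kernel $\mathsf B_n$ involves only the seeds $U_{1:n-1}$, so this difference has mean zero. That proves the first claim.

For the second, sum the absolute differences over $x_{1:T}$ and integrate over $y$. Use that $\mathsf B_n$ sums to one, and that $w_n$ and $\widetilde w_n$ depend on the data only through $y_{1:n}$. ∎

### C.2 The error of one step

**Lemma 5.** *Assume (A1) and (A2). Let $w,w'\ge0$ be weight vectors on $\mathcal X^n$ depending on $y_{1:n}$ and the seeds. Suppose that $\mathbb E_Uw(x)=\mathbb E_Uw'(x)=p(x,y_{1:n})$ and $\sum_x(w'-w)(x)\Phi_n(x)=0$. Then*
$$
\int\mathbb E_U\|(w'-w)\Gamma_n\|_1\,dy_{1:n}\le10\varepsilon .
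$$

*Proof.* Fix $y_{1:n}$, a regime $\mathsf a$ and a test function $\phi$ with $|\phi|\le1$. Write $c=c_n(\mathsf a,y_{1:n})$ and
$$
F(z)=\mathbb E[\phi(X_{n+1:T},Y_{n+1:T})\mid X_n=\mathsf a,\ Z_n=z].
$$
We approximate $F$ by a trigonometric polynomial in three steps.

*Smoothing.* The inequality $\|\Xi_n\|\le\kappa$ is equivalent to $HH^{\mathsf T}\preceq\kappa\Omega$. When it holds, $\mathcal N(Hz,\Omega)$ is the law of $H(z+\zeta/\sqrt\kappa)+\zeta'$, where $\zeta\sim\mathcal N(0,I_d)$ and $\zeta'\sim\mathcal N(0,\Omega-HH^{\mathsf T}/\kappa)$ are independent. Average over $\zeta'$ and over these future regime paths, and discard the other paths using (A2). This gives a function $g$ with $|g|\le1$ and
$$
|F(z)-\mathbb E\,g(z+\zeta/\sqrt\kappa)|\le\varepsilon\quad\text{for all }z .
$$

*Periodisation.* Let $g^\circ$ be the periodic extension of $g$ from the cube with centre $c$ and half-width $\lambda/\sqrt\kappa=\rho+u/\sqrt\kappa$. Replacing $g$ by $g^\circ$ changes the expectation by at most $2$. If $\|z-c\|_\infty\le\rho$, the change is at most
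$$
2\,\mathbb P(\|\zeta\|_\infty\ge u)\le4de^{-u^2/2}=\varepsilon .
$$

*Truncation.* The periodic function $\mathbb E\,g^\circ(z+\zeta/\sqrt\kappa)$ has frequencies $\omega_k$. Its coefficients have modulus at most $e^{-\pi^2|k|^2/(2\lambda^2)}$, and
$$
\sum_{\|k\|_\infty>K}e^{-\pi^2|k|^2/(2\lambda^2)}\le e^{-\pi^2K^2/(4\lambda^2)}\Big(\sum_{j\in\mathbb Z}e^{-\pi^2j^2/(4\lambda^2)}\Big)^d\le e^{-K^2/\lambda^2}(1+2\lambda)^d\le\varepsilon .
$$

Thus $F$ differs from a trigonometric polynomial with frequencies $\omega_k$, $\|k\|_\infty\le K$, by at most $3\varepsilon+2\,\mathbb I[\|z-c\|_\infty>\rho]$.

Carry this out for each regime. For a path $x$, integrate the polynomial belonging to $x_n$ against $\mathcal N(m_n(x),\Sigma_n(x))$. The result is a linear function of $\Phi_n(x)$, so its sum against $w'-w$ is zero. Taking the supremum over $\phi$ gives
$$
\|(w'-w)\Gamma_n\|_1\le\sum_x(w+w')(x)\Big\{3\varepsilon+2\,\mathbb P\big(\|Z_n-c_n\|_\infty>\rho\mid x,y_{1:n}\big)\Big\}.
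$$
Apply $\mathbb E_U$, integrate over $y_{1:n}$ and use (A1). The bound becomes $2(3\varepsilon+2\varepsilon)$. ∎

### C.3 Proof of Theorem 2

Each move has mean zero, so the filter is unbiased. By Lemma 5, the right side of (6) is at most $10T\varepsilon$. The left side is at least $\mathbb E|R_T-1|$, which proves part 1.

The factors by which the conditional filter modifies its moves telescope. Its law therefore has density $\prod_{n<T}\xi_n(x^*_{1:n})$ with respect to that of the unconditional filter. By (1), averaging this density over $x^*\sim p(\cdot|y)$ gives $R_T$. Hence, by Lemma 4,
$$
\sum_{x^*}p(x^*|y)\mathsf K_y(x^*,x)=\mathbb E_U[R_T\mathsf B(x)]=p(x|y).
$$
By convexity,
$$
\begin{aligned}
\mathbb E\sum_x|\mathsf K_Y(X_{1:T},x)-p(x|Y)|&\le\mathbb E\sum_xR_T\,|\mathsf B(x)-p(x|Y)|\\
&\le\mathbb E\sum_x|R_T\mathsf B(x)-p(x|Y)|+\mathcal E_T\le20T\varepsilon .
\end{aligned}
$$
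Total variation distance is half this $\ell^1$ distance. ∎

### C.4 Proof of Proposition 2

Suppose pruning is needed at time $n$, and put $\bar\tau=\tau_n\sum_xw_n(x)$. By (2), $\bar\tau\le\sum_xw_n(x)/N$. Leave the weights that are at least $\bar\tau$ unchanged, and call a weight *free* if it lies in $(0,\bar\tau)$.

While more than $N_0$ weights are free, apply the move of Section 4.2 to the free weights. Choose $t_\pm$ as the largest steps that keep them in $[0,\bar\tau]$. Each move reduces the number of free weights. Call the result $w'$. Lemma 5 applies to the pair $w_n,w'$.

While at least two weights remain free, make the same kind of move with $\delta$ equal to $1$ on one of them and $-1$ on another. By (2), the initially free weights sum to an integer multiple of $\bar\tau$, and all moves preserve that sum. So no weight is free at the end, and exactly $N$ paths survive.

All moves have mean zero. An initially free path therefore ends with weight $\bar\tau$ with probability $w_n(x)/\bar\tau$, and with weight zero otherwise. This is a threshold filter.

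The second phase changes at most $N_0$ weights, each by at most $\bar\tau$. It adds at most $N_0/N$ to each term on the right of (6). ∎

### C.5 Proofs of the corollaries

For Corollary 1, take $\varepsilon=T^{-\nu-1}/10$.

*Assumption (A1).* Choose the centre as follows:

- $c_n=0$ for the outlier model, and for regular models with every $\|A(x)\|<1$;
- $c_n=C(X_n)^+Y_n$, with $C^+$ a left inverse, when every $C(x)$ has rank $d$;
- $c_n=(Y_n,0)$ for the piecewise linear model.

Given the regimes, $Z_n-c_n$ is then Gaussian with uniformly bounded mean and covariance. So we may take $\rho=O(\sqrt{\log T})$.

*Assumption (A2).* In a regular model, choose a constant $\kappa$ with $AA^{\mathsf T}\preceq\kappa BB^{\mathsf T}$ in every regime. The future depends on $Z_n$ only through $Z_{n+1}$. Hence, for some matrix $H'$, we have $H=H'A$ and $\Omega\succeq H'BB^{\mathsf T}H'^{\mathsf T}$, with $A$ and $B$ evaluated at $x_{n+1}$. Thus $HH^{\mathsf T}\preceq\kappa\Omega$ always.

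In the two examples, $\Omega$ is bounded below by a positive multiple of the identity. With conditional probability at least $1-\varepsilon$, the record ends or a reset occurs within $G=O(\log T)$ steps. Then $H$ has at most $G$ non-zero rows. These have norm $O(G)$ in the piecewise linear model and at most $1$ in the outlier model. So $\kappa=O(\log^3T)$ and $\kappa=O(\log T)$ respectively.

In all three cases $K=O\big((1+\sqrt\kappa)\log T\big)$, which gives the stated orders of $N_0$. In the two examples the constants are uniform on compact parameter sets.

For Corollary 2, choose a parameter with $\gamma>\beta$ in Theorem 1(a), a constant $c\in(0,1-\beta/\gamma)$, and a small compact neighbourhood of that parameter. Combine Proposition 1 with Theorem 1, Proposition 2 and Theorem 2 in turn, taking $\varepsilon=T^{-2}/20$. ∎

## Appendix D. Proof of Theorem 3

**The model.** Let $\eta_1,\eta_2,\dots$ be independent fair bits, and put $\eta_0=1$. Independently, let $\chi_1,\chi_2,\dots$ be independent and uniform on $\{0,1\}^d$. Set $X_n=(\eta_{n-1},\eta_n,\chi_n)$ and
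$$
Z_n=\frac{1-\eta_{n-1}}{\sqrt2}\,Z_{n-1}+\operatorname{diag}(1+\chi_n)^{1/2}V_n,\qquad Y_n=\eta_nZ_n+V'_n .
$$
This model is regular. The state is discarded immediately after it is observed. Given the regimes, the $Y_n$ are therefore independent centred Gaussian vectors with diagonal covariances.

**Two predictive densities.** Let $\mathbb Q$ have density $R_T$ with respect to $\mathbb P$ on $\sigma(Y,U)$. Integrate out $y_T,U_{T-1},y_{T-1},\dots$ in turn, using (4). This shows that $\mathbb Q$ is a probability measure, under which $Y_{n+1}$ given $(Y_{1:n},U_{1:n})$ has density
$$
q_n(y_{n+1})=\sum_xw_{n+1}(x)\Big/\sum_x\widetilde w_n(x).
$$
This is a mixture of at most $|\mathcal X|N$ centred diagonal Gaussians. If the denominator is zero, take $q_n$ to be standard Gaussian. Under $\mathbb P$ the corresponding density is $p_n=p(\cdot\,|Y_{1:n})$.

Let $r=2^k$ be the largest power of two with $r\le\log T/(68d)$. The hypothesis on $N$ gives $|\mathcal X|N<r^d$. For $k\le n<T$, define
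$$
G_n=\{\eta_{n+1-k}=1,\ \eta_{n+2-k}=\dots=\eta_n=0,\ \eta_{n+1}=1\},\qquad g_n=\mathbb P(G_n|Y_{1:n}).
$$
On $G_n$, coordinate $l$ of $Y_{n+1}$ has conditional variance
$$
1+\sum_{i=0}^{k-1}2^{-i}(1+\chi_{n+1-i,l}).
$$
Given $G_n$, these bits are independent of $Y_{1:n}$. The vector of variances is thus uniform on $\{s_1,\dots,s_r\}^d$, where $s_1<\dots<s_r$ lie in $[2,5]$ with spacing $2/r$.

**A rank argument.** For a density $q$ on $\mathbb R^d$ and $\mathbf i,\mathbf j\in\{0,\dots,r-1\}^d$, put
$$
\mathsf M(q)_{\mathbf i\mathbf j}=\int\cos\Big(\sum_{l=1}^d y_l\sqrt{2(i_l+j_l)}\Big)\,q(y)\,dy .
$$
For a centred Gaussian with variances $v_1,\dots,v_d$, this entry is $\prod_le^{-v_l(i_l+j_l)}$. The matrix is then positive semidefinite of rank one. Consequently $\mathsf M(q_n)$ is singular, and
$$
\mathsf M(p_n)\succeq g_n\,\mathsf M_1^{\otimes d},\qquad(\mathsf M_1)_{ij}=\frac1r\sum_{l=1}^rz_l^{\,i+j},\qquad z_l=e^{-s_l}.
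$$

We bound the smallest eigenvalue of $\mathsf M_1$. The nodes lie in $(0,1)$ and satisfy $|z_l-z_{l'}|\ge2e^{-5}|l-l'|/r$. The absolute values of the coefficients of the $l$th Lagrange polynomial therefore sum to at most
$$
\frac{2^{r-1}}{\prod_{l'\ne l}|z_l-z_{l'}|}\le\frac{(e^5r)^{r-1}}{(l-1)!\,(r-l)!}\le\frac{(2e^5r)^{r-1}}{(r-1)!}\le e^{7r}.
$$
Let $P$ be a polynomial of degree less than $r$ with coefficient vector $\mathbf c$. By interpolation,
$$
\|\mathbf c\|_2\le e^{7r}\sum_l|P(z_l)|\le re^{7r}\,(\mathbf c^{\mathsf T}\mathsf M_1\mathbf c)^{1/2}.
$$
The smallest eigenvalue of $\mathsf M_1$ is thus at least $e^{-16r}$.

Evaluating the quadratic form at a unit null vector of $\mathsf M(q_n)$ gives
$$
g_ne^{-16dr}\le\|\mathsf M(p_n)-\mathsf M(q_n)\|\le r^d\,\|p_n-q_n\|_1 .
$$
Hence
$$
\delta_n:=\tfrac12\|p_n-q_n\|_1\ge\tfrac12\,g_ne^{-17dr}\ge\tfrac12\,g_nT^{-1/4}.\tag{7}
$$

**Summing over time.** All sums below are over $k\le n<T$. Each $G_n$ has probability $1/(2r)$, and events more than $k$ steps apart are independent. By Chebyshev's inequality, at least $T/(4r)$ of them occur with $\mathbb P$-probability tending to one.

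Also $\mathbb P(G_n,\ g_n\le r^{-2})\le r^{-2}$. By Markov's inequality, with probability at least $1-8/r$, at most $T/(8r)$ of the events that occur have $g_n\le r^{-2}$. So $\sum_ng_n\ge T/(8r^3)$ with probability tending to one. By (7),
$$
\mathbb P\Big(\sum_n\delta_n\ge2T^{2/3}\Big)\to1 .
$$

Finally, let $\mathcal A_n=\{y:p_n(y)>q_n(y)\}$ and
$$
S=\sum_n\Big(\mathbb I[Y_{n+1}\in\mathcal A_n]-\int_{\mathcal A_n}q_n\Big).
$$
Under $\mathbb Q$, $S$ is a sum of martingale differences with variance at most $T/4$. Under $\mathbb P$, the same is true of $S-\sum_n\delta_n$. The event $E=\{S<T^{2/3}\}$ therefore satisfies $\mathbb P(E)\to0$ and $\mathbb Q(E^c)\to0$. By the Cauchy–Schwarz inequality,
$$
\mathcal H_T\le\sqrt{\mathbb P(E)}+\sqrt{\mathbb Q(E^c)}\to0.\qquad∎
$$
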